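\documentclass{article}

\usepackage[margin=1.2in]{geometry}
\usepackage[parfill]{parskip}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Assumption}[Theorem]{Assumption}
\newtheorem{Example}[Theorem]{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\se}{\mathsf{e}}
\newcommand{\sw}{\mathsf{w}}
\newcommand{\st}{\mathsf{t}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\logit}{logit}

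\title{Sampling from dense exponential random graph models:\\ approximate projectivity and sharp estimation thresholds\\ in the single-phase regime}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Exponential random graph models are in general not projective, so it is unclear what a sampled part of a network reveals about the parameters of the whole. We answer this question for dense models on $n$ vertices with subgraph count statistics, under a single-phase assumption which holds for almost every ferromagnetic parameter and for all sufficiently weak interactions. The subgraph on $o(n)$ vertices is close in total variation to an edge--wedge--triangle model with explicitly renormalised parameters, and disjoint subgraphs of a common such size are close to a local dependency model. For an arbitrary fixed set of observed dyads we give a necessary and sufficient condition for consistent estimation, in terms of the numbers of wedges and triangles in that set. For the edge--wedge--triangle model, $m$ sampled vertices suffice if and only if $m/n^{2/3}\to\infty$. When a vanishing fraction of the dyads is observed, closed-form estimators of the two effective dependence parameters are asymptotically normal above their thresholds. If these parameters vary freely in the model, the estimators attain the local minimax risk, including its constant.
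\end{abstract}

\noindent{\bf Keywords:} Exponential random graph model; network sampling; projectivity; local dependency; minimax estimation; Stein's method

\section{Introduction}

Exponential random graph models (ERGMs) are often fitted to a small part of a network and then interpreted as a description of all of it. Shalizi and Rinaldo \cite{SR} showed that this step needs justification: models with triangle or star counts are not projective, so a sampled subgraph does not follow the model with the same parameters. One can use the marginal likelihood of the observed dyads instead \cite{HG}, and this does not require projectivity \cite{SKBS}. However, the marginal likelihood is a ratio of two intractable normalising constants, and writing it down does not tell us whether the sample carries enough information. Consistency under sampling has been proved when the population consists of independent blocks and whole blocks are sampled \cite{SS}. The difficult case is the one in which observed and unobserved dyads interact.

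Our starting point is the work of Fischer, Reinert and Xu \cite{FRX} on Stein estimators for the local dependency exponential random graph model (LERGM) of \cite{SH}. One of their motivations is that small networks sampled from a large one may plausibly be treated as independent draws from a common ERGM. This raises three questions. Is it true when the large network is itself an ERGM? If so, what does the pooled Stein estimator estimate? And how much of the network must be observed before its own parameters can be recovered?

We study these questions for dense ERGMs in the scaling of \cite{BBS,CD,RR}. In the subcritical regime, a fixed number of edge indicators are asymptotically independent \cite{BBS}, and sums of $o(n)$ vertex-disjoint indicators are asymptotically normal \cite{GN}. Finer results concern the fully observed graph. They include central limit theorems \cite{FLSZ,FLSW,W1}, the Wasserstein distance to a Bernoulli graph \cite{RR,W2}, likelihood expansions on the scale $1/n$ \cite{LLL}, and estimation in particular models \cite{MX,MSW}. To our knowledge, neither the law of a large sampled subgraph nor the sample size needed for estimation has been determined.

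We work near a parameter at which the model has a single, stable, homogeneous phase (Assumption \ref{ass}). Almost every ferromagnetic parameter qualifies, including parameters at which Glauber dynamics mixes slowly. Three functions of the parameter turn out to matter: the edge density $p$, a wedge parameter $\lambda$ and a triangle parameter $b$.

The first question has a positive answer. Whatever subgraph counts define the population model, any number of disjoint blocks of a common size $M=o(n)$ are jointly within $O(\sqrt{M/n})$, in total variation, of a LERGM with edge, wedge and triangle statistics (Corollary \ref{cor_lergm}). Its parameters are explicit, but they are not those of the population. If the population is an edge--wedge--triangle model and the blocks are informative enough, the pooled Stein estimator recovers the triangle coefficient, while its edge and wedge coefficients have explicit asymptotic biases (Theorem \ref{thm_naive}).

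We answer the third question for every fixed set $S$ of observed dyads. Let $S$ contain $V$ wedges and $T$ triangles. Up to bounded terms, the Fisher information on $\lambda$ is of order $V/n^2$ and that on $b$ is of order $T/n^2$, with explicit constants (Theorem \ref{thm_fisher}). This gives a necessary and sufficient condition for consistent estimation (Theorem \ref{thm_threshold}). In the edge--wedge--triangle model, an induced subgraph on $m$ vertices suffices exactly when $m\gg n^{2/3}$, and blocks of size $O(\sqrt n)$ never suffice, however many are pooled. When $|S|=o(n^2)$ and the information diverges, closed-form estimators are asymptotically normal with the inverse information as variance (Theorem \ref{thm_normal}).

The proofs rest on one feature of the Stein operator used in \cite{RR,FRX}: its terms at unobserved dyads have conditional mean zero given the sample. We can therefore integrate out the unobserved network by choosing suitable test functions, without evaluating a normalising constant.

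Section \ref{sec_model} introduces the model and the assumption. Section \ref{sec_stein} identifies the law of the sample. Section \ref{sec_conv} treats estimation and lower bounds. Auxiliary results are proved in the Appendix.

\section{The sampled exponential random graph model}\label{sec_model}

Let $E$ be the set of the $N=\binom n2$ dyads on $\{1,\dots,n\}$, and let $\mathbb X=\{0,1\}^E$. A wedge, or 2-star, is a pair of dyads with exactly one common vertex. For a function $f$ on $\mathbb X$, $\Delta_ef(x)$ is its value with $x_e$ set to $1$ minus its value with $x_e$ set to $0$. We write $\sigma(t)=1/(1+e^{-t})$, $\logit=\sigma^{-1}$ and $\mathcal H(q)=-q\log q-(1-q)\log(1-q)$. For a simple graph $H$, let $t(H,x)$ be the mean of $\prod_{uu'\in H}x_{\iota(u)\iota(u')}$ over all injective maps $\iota$ from the vertices of $H$ to $\{1,\dots,n\}$.

\begin{Definition}[Dense exponential random graph model]
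Fix simple graphs $H_1,\dots,H_d$ without isolated vertices, where $H_1$ is a single edge. For $\beta\in\R^d$ let
\[
\PP_\beta(x)\propto\exp\langle\beta,s(x)\rangle,\qquad s_l(x)=N\,t(H_l,x),\qquad x\in\mathbb X .
\]
\end{Definition}

Let $\se_l,\sw_l,\st_l$ be the numbers of edges, wedges and triangles in $H_l$, and let $\se,\sw,\st\in\R^d$ be the corresponding vectors. Put $\Phi_\beta(q)=\sum_l\beta_l\se_lq^{\se_l-1}$. The \emph{edge--wedge--triangle model} is the Markov graph \cite{FS} with $d=3$, $H_2$ a wedge and $H_3$ a triangle.

\begin{Assumption}[Single phase]\label{ass}
For the parameter $\beta^\star$ there is $p_\star\in(0,1)$ with the following properties.
\begin{itemize}
\item[(i)] The constant $p_\star$ is the only graphon $W$, up to null sets, which maximises $\sum_l\beta^\star_l\,t(H_l,W)+\iint\mathcal H(W)$. Here $t(H,W)$ is the homomorphism density.
\item[(ii)] The point $p_\star$ is the only maximiser of $\psi+\mathcal H$ on $[0,1]$, where
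\[
\psi(q)=\frac12\sum_l\beta_l^\star\sum_{u\text{ vertex of }H_l}q^{\deg u}\,p_\star^{\se_l-\deg u}.
\]
\item[(iii)] $p_\star(1-p_\star)\sum_l|\beta^\star_l|\,\se_l(\se_l-1)\,p_\star^{\se_l-2}<1$.
\end{itemize}
\end{Assumption}

Condition (i) selects the phase, (ii) rules out vertices of atypical degree, and (iii) is a local stability condition.

\begin{Example}
Let $L(q)=\sum_l\beta^\star_lq^{\se_l}+\mathcal H(q)$.
\begin{itemize}
\item[(a)] Let the model be ferromagnetic, that is, $\beta^\star_l\ge0$ for $l\ge2$. Suppose that $L$ has a unique global maximiser $p_\star$ and that $L''(p_\star)<0$. Then (i) follows from \cite[Theorem 4.1]{CD}, and (iii) is the inequality $L''(p_\star)<0$. The weighted arithmetic--geometric mean inequality gives $\psi+\mathcal H\le L+\mathrm{const}$ with equality at $p_\star$, which proves (ii).

Given $\beta_2^\star,\dots,\beta^\star_d$, this covers all but countably many $\beta^\star_1$. Indeed, $\max L$ is convex in $\beta_1^\star$, the maximiser is unique wherever $\max L$ is differentiable, and $L''$ has finitely many zeros.
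\item[(b)] Let $\sum_l|\beta_l^\star|\se_l(\se_l-1)<4$, with arbitrary signs. Then (iii) holds, and $L$ and $\psi+\mathcal H$ are strictly concave with the same critical point. This gives (ii), and (i) follows from \cite[Theorem 6.2]{CD}.
\end{itemize}
\end{Example}

From now on Assumption \ref{ass} is in force, and $\beta$ ranges over a sufficiently small ball $\cB$ centred at $\beta^\star$. By (i) and (iii), $\sigma\circ\Phi_\beta$ is a contraction on a fixed interval $\mathcal I$ around $p_\star$, with a unique fixed point $p=p(\beta)\in\mathcal I$. Define
\begin{equation}\label{eq_eff}
v=p(1-p),\qquad a=\sum_l\beta_l\sw_lp^{\se_l-2},\qquad \lambda=\frac{a}{1-va},\qquad b=3\sum_l\beta_l\st_lp^{\se_l-3}.
\end{equation}
Since $\sw_l\le\binom{\se_l}2$, condition (iii) gives $|va|<1/2$, and hence $v\lambda\in(-1/3,1)$.

\begin{Definition}[Sampling design]
A design is a non-empty deterministic set $S\subset E$. We know $n$ and observe $X_S=(X_e)_{e\in S}$, where $X\sim\PP_\beta$; its law is $\PP_{\beta,S}$. Viewing $S$ as a graph, we write $d_i$ for the degree of $i$, $\rho_i=d_i/n$, $V=\sum_i\binom{d_i}2$ for the number of wedges, and $T$ for the number of triangles.
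\end{Definition}

Note that $3T\le V\le n|S|$. Put $y_e=X_e-p$ and $y_G=\prod_{e\in G}y_e$ for $G\subset E$. We use the following centred statistics of the sample, the first two for $ij\in S$:
\begin{gather*}
D_{ij}=\sum_{k\ne j:\,ik\in S}y_{ik},\qquad C_{ij}=\sum_{k:\,ik,jk\in S}y_{ik}y_{jk},\\
W_i=\sum_{j<k:\,ij,ik\in S}y_{ij}y_{ik},\qquad \Theta=\sum_{\text{triangles }G\subset S}y_G .
\end{gather*}

All statements are for sufficiently large $n$. Constants may depend on $\beta^\star$, $\cB$ and $H_1,\dots,H_d$, but not on $n$, $S$, $\beta\in\cB$ or the vertices involved. We write $Z=O_L(r)$ if $(\E|Z|^q)^{1/q}\le C_qr$ for every $q\ge1$, and $Z=O_2(r)$ if this holds for $q=2$. We write $Z\equiv Z'$ if $\Var(Z-Z')\le C$.

\section{Stein's method for the sampled network}\label{sec_stein}

Let $\eta_e=\langle\beta,\Delta_es(X)\rangle$. Then $\pi_e=\sigma(\eta_e)$ is the conditional probability of the edge $e$ given all other dyads. Put $\mu_e=\pi_e-p$ and $v_e=\pi_e(1-\pi_e)$. Conditioning on the other dyads shows that, for every function $f$,
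\begin{equation}\label{eq_stein}
\E[(X_e-\pi_e)f]=\E[v_e\Delta_ef],\qquad\text{that is,}\qquad \E[y_ef]=\E[\mu_ef]+\E[v_e\Delta_ef].
\end{equation}
For a collection $\varphi=(\varphi_e)_{e\in E}$ of test functions, where $\varphi_e$ does not depend on $X_e$, let
\[
\cA\varphi=\sum_{e\in E}(X_e-\pi_e)\varphi_e .
\]
The choice $\varphi_e=-\Delta_ef$ gives the Glauber Stein operator of \cite{RR,FRX}, up to normalisation. We have $\E[\cA\varphi]=0$, and moreover
\begin{equation}\label{eq_drop}
\E[\cA\varphi\mid X_S]=0\qquad\text{if }\varphi_e=0\text{ for all }e\in S.
\end{equation}
We first use \eqref{eq_drop} to find the conditional probabilities of the sample, and hence its Stein operator.

\begin{Theorem}\label{thm_cond}
Suppose that Assumption \ref{ass} holds, and put $\lambda_i=\lambda/(1+v\lambda\rho_i)$. For every design $S$ and every $e=ij\in S$,
\[
\PP_\beta(X_e=1\mid X_{S\setminus\{e\}})=p+\frac vn\big(\lambda_iD_{ij}+\lambda_jD_{ji}+bC_{ij}\big)+O_L(n^{-1}).
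\]
\end{Theorem}

\begin{proof}
Let $S'=S\setminus\{e\}$ and let $\cF$ be generated by $X_{S'}$. The left-hand side equals $p+\E[\mu_e\mid\cF]$. With the population quantities $D_k^*=\sum_{l\neq k}y_{kl}$ and $C_{ik}^*=\sum_{l\ne i,k}y_{il}y_{kl}$, Lemma \ref{lem_exp} gives, for every dyad $ik$,
\begin{equation}\label{eq_mu}
\mu_{ik}=\frac vn\big(aD_i^*+aD_k^*+bC_{ik}^*\big)+O_L(n^{-1}).
\end{equation}

We start with the degrees. There are $n(1-\rho_i)$ vertices $k\neq i$ with $ik\notin S'$. By \eqref{eq_drop} for $S'$,
\[
\E[D_i^*\mid\cF]=D_{ij}+\E\Big[\sum_{k:\,ik\notin S'}\mu_{ik}\Bigm|\cF\Big].
\]
Insert \eqref{eq_mu}. Apart from terms of total size $O(1)$, the sum $n^{-1}\sum_k(aD_k^*+bC^*_{ik})$ is $n$ times a combination of averages with two free vertices, in the terminology of Appendix \ref{app_a}. It is $O_L(1)$ by Lemma \ref{lem_poly}(c). Therefore
\begin{equation}\label{eq_kappa}
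\kappa_i\,\E[D_i^*\mid\cF]=D_{ij}+O_L(1),\qquad \kappa_i:=1-va(1-\rho_i)=(1-va)(1+v\lambda\rho_i).
\end{equation}
Here $\kappa_i\ge1/2$ and $a/\kappa_i=\lambda_i$. The same holds at $j$.

Next, $C_{ij}^*-C_{ij}$ is the sum of $y_{ik}y_{jk}$ over those $k$ for which $ik$ or $jk$ is unobserved. If $ik\notin S$, then \eqref{eq_drop} lets us replace $y_{ik}$ by $\mu_{ik}$ under $\E[\,\cdot\mid\cF]$. Summing over such $k$, and using \eqref{eq_mu} and Lemma \ref{lem_poly}(c),
\[
\sum_k\mu_{ik}y_{jk}=\frac vn\sum_k\sum_{l\ne i,j,k}(ay_{il}+ay_{kl}+by_{il}y_{kl})\,y_{jk}+O_L(1)=O_L(1).
\]
For the remaining $k$ we exchange the roles of $i$ and $j$. Thus $\E[C^*_{ij}\mid\cF]=C_{ij}+O_L(1)$. Substituting this and \eqref{eq_kappa} into \eqref{eq_mu} for the dyad $ij$ proves the claim.
\end{proof}

To the same accuracy, these are the conditional probabilities of the Markov graph
\begin{equation}\label{eq_Q}
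\QQ_{\beta,S}(x_S)\propto\exp\Big(\logit(p)\sum_{e\in S}x_e+\frac1n\sum_i\lambda_iW_i(x_S)+\frac bn\,\Theta(x_S)\Big),
\end{equation}
which depends on $\beta$ only through $(p,\lambda,b)$. To compare the joint laws we use approximate tensorisation of entropy (\cite{Marton}, see also \cite[Theorem 4.2]{GSS}). Let $\QQ$ be a law on $\{0,1\}^S$ whose conditional probabilities $q_e=\QQ(x_e=1\mid x_{S\setminus\{e\}})$ lie in $[\delta,1-\delta]$. Suppose that the matrix $(\max|\Delta_fq_e|)_{e,f}$ has spectral norm at most $1/2$. Then every law $\PP$, with conditional probabilities $p_e$, satisfies
\begin{equation}\label{eq_at}
\KL(\PP\,\|\,\QQ)\le C(\delta)\sum_{e\in S}\E_\PP(p_e-q_e)^2 .
\end{equation}
Here we have bounded each conditional Kullback--Leibler divergence by the $\chi^2$-divergence.

\begin{Theorem}[Approximate projectivity]\label{thm_proj}
Suppose that Assumption \ref{ass} holds.
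\begin{itemize}
\item[(a)] There is $\epsilon_0>0$ such that every design with $\max_id_i\le\epsilon_0n$ satisfies
\[
\KL(\PP_{\beta,S}\,\|\,\QQ_{\beta,S})\le C|S|/n^2 .
\]
\item[(b)] Every design satisfies
\[
\KL\big(\PP_{\beta,S}\,\|\,\mathrm{Bern}(p)^{\otimes S}\big)\le C\big(\lambda^2V+b^2T+|S|\big)/n^2 .
\]
If $\beta$ is fixed and $(\lambda^2V+b^2T)/n^2\to\infty$, the total variation distance between these two laws tends to $1$.
\end{itemize}
\end{Theorem}

\begin{proof}
For \eqref{eq_Q} we have $q_{ij}=\sigma(\logit p+z_{ij})$, where $z_{ij}=(\lambda_iD_{ij}+\lambda_jD_{ji}+bC_{ij})/n$ is bounded. Also $|\Delta_fq_e|\le C/n$ if $e$ and $f$ share a vertex, and $\Delta_fq_e=0$ otherwise. Hence \eqref{eq_at} applies when $\epsilon_0$ is small. By Lemma \ref{lem_poly}(b), $z_e=O_L(n^{-1/2})$ under $\PP_\beta$, so $q_e=p+vz_e+O_L(n^{-1})$. Theorem \ref{thm_cond} now gives $\E(p_e-q_e)^2\le C/n^2$, which proves (a).

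For (b), apply \eqref{eq_at} with $q_e=p$. Lemma \ref{lem_poly}(b) gives $\sum_e\E z_e^2\le C(\lambda^2V+b^2T)/n^2$, and the bound follows. Under both laws, $\sum_iW_i$ and $\Theta$ have variances $O(V)$ and $O(T)$. Their means vanish under the Bernoulli law. Under $\PP_\beta$ they are $(v^2\lambda+o(1))V/n$ and $(v^3b+o(1))T/n$, by Lemma \ref{lem_mom}. Chebyshev's inequality completes the proof.
\end{proof}

\begin{Corollary}[Sampled blocks follow a LERGM]\label{cor_lergm}
Suppose that Assumption \ref{ass} holds. Let $S$ consist of all dyads within $K\ge1$ disjoint blocks of $M\le\epsilon_0n$ vertices, and put $\lambda_{(M)}=\lambda/(1+v\lambda(M-1)/n)$. Then $\PP_{\beta,S}$ is within total variation distance $C\sqrt K\,M/n\le C\sqrt{M/n}$ of the law of $K$ independent graphs with weights
\[
\exp(\theta_1\,\#\mathrm{edges}+\theta_2\,\#\mathrm{wedges}+\theta_3\,\#\mathrm{triangles}),
\]
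where
\[
\theta_1=\logit p+\frac{M-2}n\big(p^2b-2p\lambda_{(M)}\big),\qquad \theta_2=\frac{\lambda_{(M)}-pb}n,\qquad\theta_3=\frac bn .
\]
\end{Corollary}

\begin{proof}
Expand the centred statistics in \eqref{eq_Q}, and apply Theorem \ref{thm_proj}(a), Pinsker's inequality and $KM\le n$.
\end{proof}

\begin{Remark}
If $(\lambda,b)\neq(0,0)$, an induced subgraph on $m$ vertices therefore has two regimes. For $m\ll n^{2/3}$ it cannot be distinguished from a Bernoulli graph. For $n^{2/3}\ll m\ll n$ it is asymptotically singular to that Bernoulli graph, but it cannot be distinguished from an edge--wedge--triangle model, even if the population model contains large subgraphs $H_l$.
\end{Remark}

\section{Convergence analysis}\label{sec_conv}

Put $\omega_i(z)=(1+z\rho_i)^{-2}$ for $z\in[-1/3,1]$, and $\omega_i=\omega_i(v\lambda)$. Define
\begin{align*}
I_\wedge&=\frac{v^2}{n^2}\sum_i\omega_i\binom{d_i}2, & U_\wedge&=\frac1n\sum_i\omega_i(W_i-\E W_i),\\
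I_\triangle&=\frac{v^3T}{n^2}, & U_\triangle&=\frac1n(\Theta-\E\Theta).
\end{align*}
Thus $I_\wedge\asymp V/n^2$ and $I_\triangle\asymp T/n^2$, and both are $O(n)$. These quantities will turn out to be the informations and the scores for $\lambda$ and $b$.

\subsection{Asymptotic normality}

Applying \eqref{eq_stein} repeatedly shows that the mean of $y_G$ is close to $v^2\lambda/n$ for a wedge and to $v^3b/n$ for a triangle (Lemma \ref{lem_mom}). This suggests the following estimators. Signed triangle counts were used for testing in \cite{BDER}, and degree fluctuations were used for the fully observed 2-star model in \cite{MX}.

\begin{Definition}
Let $\hat p=|S|^{-1}\sum_{e\in S}X_e$ and $\hat v=\hat p(1-\hat p)$. Let $\hat W_i$ and $\hat\Theta$ be $W_i$ and $\Theta$ with $\hat p$ in place of $p$. Put
\[
\hat\lambda(z)=\frac{n\sum_i\omega_i(z)\hat W_i}{\hat v^2\sum_i\omega_i(z)\binom{d_i}2},\qquad \hat\lambda=\hat\lambda(\hat z),\qquad \hat b=\frac{n\hat\Theta}{\hat v^3T},
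\]
where $\hat z$ is the point of $[-1/3,1]$ nearest to $\hat v\hat\lambda(0)$. A ratio with zero denominator is set to $0$.
\end{Definition}

Let $Z$ be standard normal, and let $d_{W_1}$ denote the Wasserstein-1 distance.

\begin{Theorem}\label{thm_normal}
Suppose that Assumption \ref{ass} holds. For every design, $\hat p-p=O_L(|S|^{-1/2})$. If $V\ge n^2$, then
\[
d_{W_1}\big(I_\wedge^{1/2}(\hat\lambda-\lambda),Z\big)+\big|I_\wedge\E(\hat\lambda-\lambda)^2-1\big|\le C\Big(\frac n{\sqrt V}+\frac{\sqrt{|S|}}n\Big).
\]
If $T\ge n^2$, then
\[
d_{W_1}\big(I_\triangle^{1/2}(\hat b-b),Z\big)+\big|I_\triangle\E(\hat b-b)^2-1\big|\le C\Big(\frac n{\sqrt T}+\frac{\sqrt{|S|}}n\Big).
\]
If $T/n^2\to\infty$ and $|S|=o(n^2)$, the two standardised errors converge jointly to independent standard normal variables.
\end{Theorem}

In particular, the root mean squared errors are $O(n/\sqrt V)$ and $O(n/\sqrt T)$ whenever $V\ge n^2$ and $T\ge n^2$, respectively.

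\begin{proof}
Lemma \ref{lem_poly}(b) gives $\varepsilon:=\hat p-p=O_L(|S|^{-1/2})$. In the remaining claims $|S|\ge V/n\ge n$. The event $\hat v<v/2$ then has probability $O(n^{-q})$ for every $q$, while the estimators are bounded by a power of $n$. We may therefore disregard this event and use $v/\hat v=1+O_L(n^{-1/2})$.

Let $t_e$ be the number of triangles of $S$ which contain $e$. For bounded deterministic weights $c_i$, Lemma \ref{lem_poly}(b) and $3T\le V\le n|S|$ give
\begin{align*}
\frac1n\sum_ic_i(\hat W_i-W_i)&=-\frac\varepsilon n\sum_ic_i(d_i-1)\sum_{j:\,ij\in S}y_{ij}+\frac{\varepsilon^2}n\sum_ic_i\binom{d_i}2=O_L(1),\\
\frac1n(\hat\Theta-\Theta)&=-\frac\varepsilon n\sum_{e\in S}C_e+\frac{\varepsilon^2}n\sum_{e\in S}t_ey_e-\frac{\varepsilon^3T}n=O_L(1).
\end{align*}
Together with Lemma \ref{lem_mom}, the second line yields
\begin{equation}\label{eq_linb}
\hat b-b=U_\triangle/I_\triangle+O_L\big(I_\triangle^{-1}+n^{-1/2}\big).
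\end{equation}

For $\hat\lambda$, let $U(z)$ and $I(z)$ be $U_\wedge$ and $I_\wedge$ with weights $\omega_i(z)$, and let $R(z)=n^{-1}\sum_i\omega_i(z)(\hat W_i-W_i)$. By Lemma \ref{lem_mom},
\[
\hat\lambda(z)=\frac{v^2}{\hat v^2}\Big(\lambda+O(n^{-1/2})+\frac{U(z)+R(z)}{I(z)}\Big).
\]
The first two derivatives of $\omega_i$ are bounded, and $\sup|f|\le\int(|f|+|f'|)$ on $[-1/3,1]$. Hence $\sup|R|=O_L(1)$ and $\sup(|U|+|U'|)=O_L(I_\wedge^{1/2})$. Also $I(z)\asymp I_\wedge$ and $I'(z)=O(I_\wedge)$. Taking $z=0$ gives $\hat z-v\lambda=O_L(I_\wedge^{-1/2})$. Taking $z=\hat z$ then gives
\begin{equation}\label{eq_linl}
\hat\lambda-\lambda=U_\wedge/I_\wedge+O_L\big(I_\wedge^{-1}+n^{-1/2}\big).
\end{equation}
Both $I_\wedge/n$ and $I_\triangle/n$ are $O(|S|/n^2)$. The assertions follow from \eqref{eq_linb}, \eqref{eq_linl}, Lemma \ref{lem_clt} and the Cram\'er--Wold device.
\end{proof}

\subsection{Fisher information and sharp thresholds}

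If $\Phi_h(p)=0$, then $p$ stays constant as $\beta$ moves in the direction $h$ within $\cB$. In these directions the limiting edge density carries no information. Let $\dot a,\dot\lambda,\dot b$ denote derivatives in the direction $h$, and let $\mathrm I_S(h)$ be the Fisher information of $X_S$ in that direction.

\begin{Theorem}\label{thm_fisher}
Suppose that Assumption \ref{ass} holds. For every design and every $h\in\R^d$ with $\Phi_h(p)=0$,
\[
\Big|\,\mathrm I_S(h)^{1/2}-\big(\dot\lambda^2I_\wedge+\dot b^2I_\triangle\big)^{1/2}\Big|\le C\|h\| .
\]
\end{Theorem}

\begin{proof}
We may take $\|h\|=1$. The score of $X_S$ is $\E[\langle h,s\rangle\mid X_S]$ minus its mean. Let $W^*$ and $\Theta^*$ be the sums of $y_G$ over all wedges and all triangles in $E$. By Lemma \ref{lem_exp},
\[
\langle h,s\rangle\equiv\dot a\,W^*/n+\dot b\,\Theta^*/n .
\]
We remove the unobserved dyads from each term by subtracting $\cA\varphi$, with $\varphi$ vanishing on $S$.

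Assign every triangle which is not contained in $S$ to one of its dyads outside $S$. Let $\varphi_e$ be $n^{-1}$ times the sum of $y_{G\setminus\{e\}}$ over the triangles $G$ assigned to $e$. Lemma \ref{lem_solve}(a) gives $\cA\varphi\equiv(\Theta^*-\Theta)/n$.

For the wedges, write $\chi_{ij}$ for the indicator of $ij\in S$. Apply Lemma \ref{lem_solve}(b) with
\[
g_{ij}=1-\chi_{ij},\qquad \bar g_i=1-\rho_i,\qquad c_{ik}=\frac{\kappa_i+\chi_{ik}}{2\kappa_i^2},
\]
where $\kappa_i$ is as in \eqref{eq_kappa}. The resulting collection $\varphi'$ vanishes on $S$, and $g_{ij}-va\bar g_i=\kappa_i-\chi_{ij}$. The mixed terms cancel by symmetry in $j$ and $k$, so
\[
\cA\varphi'\equiv\frac1{2n}\sum_i\sum_{j\ne k}\Big(1-\frac{\chi_{ij}\chi_{ik}}{\kappa_i^2}\Big)y_{ij}y_{ik}=\frac{W^*}n-\frac1n\sum_i\frac{W_i}{\kappa_i^2}.
\]
Conditional expectation does not increase variance, and $\dot a/\kappa_i^2=\dot\lambda\omega_i$. By \eqref{eq_drop}, the score therefore equals $\dot\lambda U_\wedge+\dot bU_\triangle+O_2(1)$. Lemma \ref{lem_clt} completes the proof.
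\end{proof}

\begin{Theorem}\label{thm_threshold}
Suppose that Assumption \ref{ass} holds, and consider a sequence of designs with $|S|\to\infty$.
\begin{itemize}
\item[(a)] Let $\mathcal V$ consist of the vector $\se$, together with $\sw$ if $V/n^2\to\infty$, and $\st$ if $T/n^2\to\infty$. There is an estimator of $\beta$ based on $X_S$ which is consistent at every $\beta\in\cB$ if and only if $\mathcal V$ spans $\R^d$.
\item[(b)] Suppose that $\se,\sw,\st$ are linearly independent and $|S|=o(n^2)$. Then
\begin{align*}
\inf_{\tilde\lambda}\sup_{\beta\in\cB}I_\wedge\,\E_\beta(\tilde\lambda-\lambda)^2&\to1\qquad\text{if }V/n^2\to\infty,\\
\inf_{\tilde b}\sup_{\beta\in\cB}I_\triangle\,\E_\beta(\tilde b-b)^2&\to1\qquad\text{if }T/n^2\to\infty.
\end{align*}
The infima are over all estimators based on $X_S$, and $\hat\lambda$ and $\hat b$ attain the limits.
\end{itemize}
\end{Theorem}

\begin{proof}
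Put $\gamma_l=\beta_lp^{\se_l}$. The fixed point equation and \eqref{eq_eff} read
\[
\langle\gamma,\se\rangle=p\logit p,\qquad\langle\gamma,\sw\rangle=\frac{p^2\lambda}{1+v\lambda},\qquad\langle\gamma,\st\rangle=\frac{p^3b}3 .
\]
By Theorem \ref{thm_normal} we can consistently estimate $p$ and the right-hand sides which belong to $\mathcal V$. If $\mathcal V$ spans $\R^d$, solving $d$ independent equations gives a consistent estimator of $\beta$.

For the lower bounds we use the van Trees inequality \cite{GL} on a segment $\beta^\star+th$, $|t|\le\delta$, with $\Phi_h(p_\star)=0$. For the prior density $\delta^{-1}\cos^2(\pi t/2\delta)$, a smooth function $f$ and any estimator $\tilde f$, it states that
\begin{equation}\label{eq_vt}
\overline{\E_t(\tilde f-f(t))^2}\ \ge\ \frac{\big(\,\overline{f'}\,\big)^2}{\overline{\mathrm I_S(h)}+\pi^2/\delta^2},
\end{equation}
where bars denote prior means.

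Suppose that $\mathcal V$ does not span $\R^d$. Choose $h\ne0$ such that $(h_lp_\star^{\se_l})_l$ is orthogonal to $\mathcal V$. Since $3T\le V$, there is a subsequence along which each of $V/n^2$ and $T/n^2$ that does not diverge is bounded. Along it, Theorem \ref{thm_fisher} bounds $\mathrm I_S(h)$ uniformly on the segment. By \eqref{eq_vt} with $f(t)=t$, the Bayes risk stays bounded away from $0$. A consistent estimator of $t$, truncated to $[-\delta,\delta]$, would have Bayes risk tending to $0$ by dominated convergence. This proves (a).

In (b), linear independence lets us choose $h$ with $\Phi_h(p_\star)=0$, $\dot b=0$, and $\dot\lambda=1$ at $\beta^\star$. On the segment, $\dot\lambda=1+O(\delta)$, and $I_\wedge$ varies by a factor $1+O(\delta)$, uniformly in $n$. Theorem \ref{thm_fisher} and \eqref{eq_vt} show that the lower limit of the first minimax risk is at least $1-O(\delta)$. Let $\delta\to0$. For $b$, take $\dot\lambda=0$ and $\dot b=1$ instead. Theorem \ref{thm_normal} gives the matching upper bounds.
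\end{proof}

\begin{Example}
In the edge--wedge--triangle model, $\se,\sw,\st$ form a basis of $\R^3$. Hence $\beta$ is consistently estimable exactly when $T/n^2\to\infty$. In the edge--triangle model the condition is $V/n^2\to\infty$. For three common designs the conditions are as follows.
\begin{center}
\begin{tabular}{lcccc}
\hline
Observed dyads & order of $V$ & order of $T$ & $V\gg n^2$ & $T\gg n^2$\\
\hline
among $m$ vertices & $m^3$ & $m^3$ & $m\gg n^{2/3}$ & $m\gg n^{2/3}$\\
within $K$ blocks of size $M\geq3$ & $KM^3$ & $KM^3$ & $KM^3\gg n^2$ & $KM^3\gg n^2$\\
incident to $k\ge2$ respondents & $kn^2$ & $k^2n$ & $k\to\infty$ & $k\gg\sqrt n$\\
\hline
\end{tabular}
\end{center}
Since $KM\le n$, pooled blocks must have size $M\gg\sqrt n$. Every design has $T\le|S|^{3/2}$, so the three-parameter model needs $|S|\gg n^{4/3}$, and an induced subgraph achieves this. The edge--triangle model needs $|S|\gg n$, and the third design achieves this.
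\end{Example}

\begin{Remark}
The lower bounds for an induced subgraph also hold for every adaptive procedure which queries dyads one at a time and involves at most $m$ vertices. To see this, relabel the vertices in order of first appearance. Since $\PP_\beta$ is invariant under relabelling, the procedure can be simulated from the subgraph on $\{1,\dots,m\}$ without knowledge of $\beta$.
\end{Remark}

\subsection{The Stein estimator for pooled blocks}

Finally we consider the practice of ignoring the unobserved network. For the design of Corollary \ref{cor_lergm}, let $\tilde s$ be the vector of within-block edge, wedge and triangle counts. The LERGM-Stein estimator of \cite{FRX}, which is the maximum pseudo-likelihood estimator, is a minimiser $\hat\theta\in\R^3$ of
\[
G(\theta)=\sum_{e\in S}\Big(\log\big(1+e^{\langle\theta,\Delta_e\tilde s\rangle}\big)-X_e\langle\theta,\Delta_e\tilde s\rangle\Big).
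\]

\begin{Theorem}\label{thm_naive}
Suppose that Assumption \ref{ass} holds and fix $\beta\in\cB$. Let $M=o(n)$ and $KM^3/n^2\to\infty$. Then $\hat\theta$ exists with probability tending to $1$, and
\[
(\hat\theta_1,\ n\hat\theta_2,\ n\hat\theta_3)\longrightarrow(\logit p,\ \lambda-pb,\ b)\qquad\text{in probability.}
\]
\end{Theorem}

\begin{proof}
Put $J=V/n^2=3T/n^2$. Reparametrise by $t_2=n(\theta_2+p\theta_3)$, $t_3=n\theta_3$ and
\[
t_1\sqrt{J/|S|}=\theta_1+(M-2)(2p\theta_2+p^2\theta_3)-\logit p .
\]
Then $\langle\theta,\Delta_{ij}\tilde s\rangle=\logit p+z_{ij}$, where $z_{ij}=t_1\sqrt{J/|S|}+t_2(D_{ij}+D_{ji})/n+t_3C_{ij}/n$. For fixed $t$, the difference between $G$ and its value at $t=0$ is
\[
-\sum_{e\in S}y_ez_e+\frac v2\sum_{e\in S}z_e^2+O\Big(\sum_{e\in S}|z_e|^3\Big).
\]
By Lemma \ref{lem_poly}(b), the last term is $O_L(Jn^{-1/2})$. Lemmas \ref{lem_poly}(b) and \ref{lem_mom} give $\sum y_ez_e=J(2v^2\lambda t_2+v^3bt_3)+o_\PP(J)$.

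In $\sum z_e^2$, the mixed terms containing $t_1$ are multiples of $\sqrt{J/|S|}\,(M-2)\sum y_e/n$ and $\sqrt{J/|S|}\sum_iW_i/n$. Both are $o_\PP(J)$. Lemma \ref{lem_quad} therefore gives $\sum z_e^2=J(t_1^2+2vt_2^2+v^2t_3^2)+o_\PP(J)$. After division by $J$, the difference converges in probability to
\[
\frac v2t_1^2+v^2(t_2^2-2\lambda t_2)+\frac{v^3}2(t_3^2-2bt_3).
\]
By convexity the convergence is uniform on compact sets \cite{Pollard}. Hence minimisers exist with probability tending to $1$, and they converge to $(0,\lambda,b)$. Transforming back proves the claim.
\end{proof}

\begin{Remark}
Let the population be the edge--wedge--triangle model. Its coefficients per edge, wedge and triangle are $\beta_1$, $\beta_2/(n-2)$ and $3\beta_3/(n-2)$. Here $b=3\beta_3$ and $a=\beta_2+pb$, so the limit in Theorem \ref{thm_naive} is
\[
\Big(\beta_1+2p\beta_2+3p^2\beta_3,\quad \beta_2+\frac{va^2}{1-va},\quad 3\beta_3\Big).
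\]
The triangle coefficient is recovered without any correction. The wedge coefficient is overestimated unless $a=0$. In particular, a sample from a pure edge--triangle model with $\beta_3\neq0$ shows a positive wedge effect which is absent from the population.
\end{Remark}

\begin{Remark}
Our results do not cover sparse models, critical parameters, coexisting phases, or phases with a non-constant graphon. The constants in the error bounds are not explicit.
\end{Remark}

\appendix

\section{Auxiliary results for Section \ref{sec_stein}}\label{app_a}

The tools in this appendix adapt known arguments. A Poincar\'e inequality for subcritical models is proved in \cite{GN}. The one-vertex argument and the local contraction follow \cite{BBS,BNN}. Iterated gradients are used as in \cite{GSS,FLSW}, and expansions like Lemma \ref{lem_exp} appear in \cite{FLSZ,W2}. We give proofs because we need arbitrary coefficients and uniformity over $\cB$. Write $|\nabla f|^2=\sum_e|\Delta_ef|^2$.

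\begin{Lemma}\label{lem_poinc}
If $\cB$ is small enough, then $\E X_e\in\mathcal I$, and every $f:\mathbb X\to\R$ satisfies
\[
\Var f\le C\,\E|\nabla f|^2+Ce^{-cn}\|f\|_\infty^2 .
\]
\end{Lemma}

\begin{proof}
Fix a small $\epsilon>0$. Let $\Gamma$ be the set of graphs within cut distance $\epsilon$ of $p_\star$ whose degrees are all within $\epsilon n$ of $p_\star n$ and whose codegrees are all within $2\epsilon n$ of $p_\star^2n$. We use the counting lemma in the following form. In a subgraph density with some vertices held fixed, replacing an edge between two other vertices by the constant $p_\star$ changes the value by at most a constant times the cut distance, plus $O(1/n)$.

\emph{Step 1: $\PP_\beta(\Gamma^c)\le e^{-cn}$.} Let $\nu$ be the law on subsets $A$ of a set of size $n-1$ with weights $\exp(n\psi(|A|/(n-1)))$. By Assumption \ref{ass}(ii), Stirling's formula and the hypergeometric tail bound, there is $c_1=c_1(\epsilon)>0$ such that, for every set $B$,
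\[
\nu\big(\big||A\cap B|-p_\star|B|\big|>\epsilon n/2\big)\le e^{-c_1n}.
\]
Let $0<\epsilon_1\le\epsilon$. By Assumption \ref{ass}(i) and \cite[Theorem 3.2]{CD}, the cut distance from $X$ to $p_\star$ exceeds $\epsilon_1$ with $\PP_{\beta^\star}$-probability at most $e^{-c_2n^2}$. Our use of injective densities changes the exponent of the model only by $O(n)$. The bound persists on $\cB$ with $c_2/2$, since probabilities change by a factor at most $e^{C\|\beta-\beta^\star\|n^2}$.

Condition on the graph with vertex $i$ deleted, and suppose that it is within cut distance $2\epsilon_1$ of $p_\star$. By the counting lemma, the conditional law of the neighbourhood of $i$ is within a factor $e^{C(\epsilon_1+\|\beta-\beta^\star\|)n}$ of $\nu$. Choose $\epsilon_1$, and then $\cB$, so that this factor is at most $e^{c_1n/2}$. Take $B$ to be the set of all other vertices, or the neighbourhood of another vertex. A union bound proves the claim. For small $\epsilon$ it also gives $\E X_e\in\mathcal I$.

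\emph{Step 2: contraction on $\Gamma$.} We may assume that $\cB$ has radius at most $\epsilon$. On $\Gamma$, the counting lemma reduces densities with two fixed vertices to products of degrees and codegrees. Hence, for $x\in\Gamma$ and every dyad $e'$,
\[
\eta_{e'}(x)=\logit p_\star+O(\epsilon),\qquad\sum_e\Delta_e\Delta_{e'}s_l(x)=\se_l(\se_l-1)p_\star^{\se_l-2}+O(\epsilon).
\]
The polynomial $\Delta_es_l$ has non-negative coefficients. A monomial which equals $1$ at $x$ and $0$ at $x'$ contains an edge of $x\setminus x'$. Therefore
\[
|\Delta_es_l(x)-\Delta_es_l(x')|\le\sum_{e'\in x\setminus x'}\Delta_{e'}\Delta_es_l(x)+\sum_{e'\in x'\setminus x}\Delta_{e'}\Delta_es_l(x').
\]
By Assumption \ref{ass}(iii), for small $\epsilon$ there is $\kappa\in(0,1)$ such that
\[
\sum_e|\pi_e(x)-\pi_e(x')|\le(1-\kappa)\,d_H(x,x')\qquad\text{for all }x,x'\in\Gamma,
\]
where $d_H$ is the Hamming distance.

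\emph{Step 3.} Start two Glauber dynamics $X^t$ and $\tilde X^t$ from independent samples of $\PP_\beta$. Update each dyad at rate $1$, using the same clocks and uniform variables in both. Both processes are stationary, so $H(t)=\E\,d_H(X^t,\tilde X^t)$ satisfies $H'\le-\kappa H+2Ne^{-cn}$. At $t=cn/\kappa$ this gives $H(t)\le Cn^2e^{-cn}$. Since $\tilde X^t$ is independent of $X^0$,
\[
\Cov\big(f(X^0),f(X^t)\big)=\E\big[f(X^0)\big(f(X^t)-f(\tilde X^t)\big)\big]\le Cn^2e^{-cn}\|f\|_\infty^2 .
\]
By reversibility, the left-hand side is $\int e^{-ut}\,\nu_f(du)$, where the spectral measure $\nu_f$ on $[0,\infty)$ has mass $\Var f$ and first moment $\sum_e\E[v_e(\Delta_ef)^2]$. Hence $\nu_f([0,\kappa/2])\le Cn^2e^{-cn/2}\|f\|_\infty^2$. By Markov's inequality, the remaining mass is at most $(2/\kappa)\E|\nabla f|^2$.
\end{proof}

Applying the lemma to $f-\E f$ shows that
\begin{equation}\label{eq_lip}
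\max_e\|\Delta_ef\|_\infty\le C/n\quad\Longrightarrow\quad f\equiv0 .
\end{equation}

Let $F$ be a fixed simple graph whose vertices are divided into roots and $k\ge1$ free vertices. Suppose that every free vertex lies on an edge and every edge has a free endpoint. Place the roots at given distinct vertices. An \emph{average with $k$ free vertices} is a sum $n^{-k}\sum_\iota c(\iota)\,y_{\iota(F)}$ over the injective extensions $\iota$ of this placement, with bounded deterministic coefficients $c(\iota)$.

\begin{Lemma}\label{lem_poly}
\begin{itemize}
\item[(a)] For every non-empty $G\subset E$ of bounded size, $\E y_G=O(n^{-1})$.
\item[(b)] Let $f=\sum_Gc_Gy_G$ be a sum over $r$ distinct dyads, $r$ distinct wedges or $r$ distinct triangles, with bounded deterministic coefficients. Then $\E f=O(r/n)$ and $f-\E f=O_L(\sqrt r)$.
\item[(c)] An average $f$ with $k$ free vertices is $O_L(n^{-1/2})$ if $k=1$, and $O_L(n^{-1})$ if $k\ge2$. If there are no roots and $k\ge4$, then $f-\E f=O_L(n^{-2})$.
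\end{itemize}
\end{Lemma}

\begin{proof}
We have $\Delta_{e'}\eta_e=O(n^{-1})$ for adjacent dyads, and $O(n^{-2})$ for disjoint ones. By Lemma \ref{lem_poinc}, $\eta_e$ and $\pi_e$ have variance $O(n^{-1})$. Put $p_n=\E X_e=\E\pi_e$. Replacing one factor at a time by means of \eqref{eq_stein} gives
\[
\E\prod_{e\in G}X_e=\E\prod_{e\in G}\pi_e+O(n^{-1})=p_n^{|G|}+O(n^{-1}).
\]
Hence $\E\eta_e=\Phi_\beta(p_n)+O(n^{-1})$, and Taylor's formula gives $p_n=\sigma(\Phi_\beta(p_n))+O(n^{-1})$. Since $p_n\in\mathcal I$, contraction yields $p_n=p+O(n^{-1})$. Expanding $y_G$ proves (a).

Write $\|\cdot\|_q$ for the $L^q$ norm. For $\phi\ge0$ and an integer $q\ge1$ we have $|\Delta_e\phi^q|\le q|\Delta_e\phi|(\phi+|\nabla\phi|)^{q-1}$. Lemma \ref{lem_poinc} applied to $\phi^q$, and Young's inequality, give
\[
\|\phi\|_{2q}\le C_q\big(\|\phi\|_q+\|\,|\nabla\phi|\,\|_{2q}+e^{-c_qn}\|\phi\|_\infty\big).
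\]
Let $g$ be a vector-valued function with polynomially many coordinates. Apply this inequality to $\phi=|g-\E g|$ for $q=2,4,8,\dots$, and bound $\|\phi\|_2$ by using Lemma \ref{lem_poinc} in each coordinate. For every $q\ge2$ which is a power of $2$, we obtain
\[
\|\,|g-\E g|\,\|_q\le C_q\big(\|\,|\nabla g|\,\|_q+e^{-c_qn}\|\,|g|\,\|_\infty\big).
\]
Now let $f=\sum_{|G|=j}c_Gy_G$, and take $g=f,\nabla f,\dots,\nabla^{j-1}f$ in turn. The derivative of $f$ along the distinct dyads of $G'$ is $\sum_{G\supset G'}c_Gy_{G\setminus G'}$, and derivatives with a repeated dyad vanish. By (a),
\begin{equation}\label{eq_chaos}
f-\E f=O_L\bigg(\Big(\sum_Gc_G^2\Big)^{1/2}+\frac1n\Big(\sum_{0<|G'|<j}\Big(\sum_{G\supset G'}|c_G|\Big)^2\Big)^{1/2}\bigg).
\end{equation}
The exponentially small terms are absorbed by the first summand.

In (b), each $G'$ lies in at most $2n$ of the sets $G$, so the double sum in \eqref{eq_chaos} is $O(nr)$. In (c), the first summand is $O(n^{-k/2})$. A proper subgraph of $F$ whose edges cover $k'$ free vertices contributes $O(n^{-1-k'/2})$ to the second, and $k'\ge2$ if there are no roots. The means are bounded by (a).
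\end{proof}

\begin{Lemma}\label{lem_exp}
Put $u_{ij}=\eta_{ij}-\logit p$. Then
\begin{equation}\label{eq_u}
u_{ij}=\frac1{n-2}\sum_{k\ne i,j}(ay_{ik}+ay_{jk}+by_{ik}y_{jk})+r_{ij},
\end{equation}
where $r_{ij}$ is a finite sum of averages with roots $i,j$ and at least two free vertices. Consequently $u_e$ and $\mu_e$ are $O_L(n^{-1/2})$, and \eqref{eq_mu} holds. Moreover, if $\|h\|=1$ and $\Phi_h(p)=0$, then $\langle h,s\rangle\equiv\dot aW^*/n+\dot b\,\Theta^*/n$.
\end{Lemma}

\begin{proof}
Substituting $X=p+y$ gives $s_l=N\sum_Fp^{\se_l-|F|}\,t(F,y)$, where $F$ runs over the edge subsets of $H_l$, with isolated vertices removed. For an edge, a wedge and a triangle, $Nt(F,y)$ equals $\sum_ey_e$, $W^*/(n-2)$ and $3\Theta^*/(n-2)$, respectively. Every other non-empty $F$ has at least four vertices.

Applying $\Delta_{ij}$ and using $\Phi_\beta(p)=\logit p$ gives \eqref{eq_u}. The consequences follow from Lemma \ref{lem_poly}(c) and $\mu_e=vu_e+O(u_e^2)$. For the last claim, the terms with at least four vertices have bounded variance by Lemma \ref{lem_poly}(c), and \eqref{eq_lip} allows us to replace $n-2$ by $n$.
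\end{proof}

\section{Auxiliary results for Section \ref{sec_conv}}

We repeatedly use the identity $y_e^2=v+(1-2p)y_e$.

\begin{Lemma}\label{lem_mom}
Let $G\subset E$ have bounded size and at least two elements. Then
\[
\E y_G=O(n^{-3/2})+\begin{cases}v^2\lambda/n&\text{if $G$ is a wedge,}\\ v^3b/n&\text{if $G$ is a triangle,}\\0&\text{otherwise.}\end{cases}
\]
If $G$ consists of two disjoint dyads, then $\E y_G=O(n^{-2})$.
\end{Lemma}

\begin{proof}
By Lemma \ref{lem_poly}(b), $\E(\sum_{e\in E}y_e)^2=O(n^2)$. Equal and adjacent pairs of dyads contribute $O(n^2)$ to this expectation. The last claim follows by symmetry.

Next let $|G|\ge3$. Choose distinct $e,f\in G$ and put $G'=G\setminus\{e,f\}$. Two applications of \eqref{eq_stein} give
\[
\E y_G=\E[\mu_e\mu_fy_{G'}]+\E[v_f(\Delta_f\mu_e)y_{G'}].
\]
A third application, at a dyad of $G'$, shows that the first term is $O(n^{-3/2})$. If $e$ and $f$ are disjoint, the second is $O(n^{-2})$. Otherwise let $g$ complete $e$ and $f$ to a triangle. The quantity $n\Delta_fr_e$ is a finite sum of averages with three roots and at least one free vertex, some multiplied by $y_g$. Hence \eqref{eq_u} gives
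\[
v_f\Delta_f\mu_e=v^2(a+by_g)/n+O_L(n^{-3/2}).
\]
By Lemma \ref{lem_poly}(a), $\E[(a+by_g)y_{G'}]$ equals $bv+O(n^{-1})$ if $G'=\{g\}$, and is $O(n^{-1})$ otherwise. This settles the case $|G|\ge3$.

Finally let $m_\wedge=\E[y_{12}y_{13}]=\E[\mu_{12}y_{13}]$. The remainder $R=\mu_{12}-vu_{12}$ satisfies $R=O_L(n^{-1})$ and $\Delta_{13}R=O_L(n^{-3/2})$. By \eqref{eq_stein}, $m_\wedge=v\E[u_{12}y_{13}]+O(n^{-3/2})$. Insert \eqref{eq_u}.

Among the monomials which avoid vertex $3$, those of the form $y_{1k}$ contribute $am_\wedge+O(n^{-2})$ to $\E[u_{12}y_{13}]$. All others, multiplied by $y_{13}$, cover at least four vertices and contribute $O(n^{-3/2})$. The monomials which contain vertex $3$ have total weight $O(n^{-1})$. Of these, $y_{13}$ contributes $av/n+O(n^{-2})$, and the rest contribute $O(n^{-2})$. Thus $m_\wedge=va\,m_\wedge+v^2a/n+O(n^{-3/2})$, as required.
\end{proof}

The next two proofs use the following observation. Consider a sum over $k$ vertex labels, with deterministic coefficients $O(n^{2-k})$, of a fixed product of variables $y_e$ on dyads between the labels. Then
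\begin{equation}\label{eq_rule}
\parbox{0.85\textwidth}{the part in which two labels coincide has bounded variance, and so does the remaining part if the product has no repeated dyad and covers at least four labels.}
\end{equation}
Indeed, a given dyad occurs in $O(n^{k-3})$ terms of the first part, so \eqref{eq_lip} applies. After summing over the uncovered labels, the second part is $n^2$ times an average without roots, so Lemma \ref{lem_poly}(c) applies.

\begin{Lemma}\label{lem_solve}
Let all weights below be bounded and deterministic.
\begin{itemize}
\item[(a)] If $\varphi_{e}=n^{-1}\sum_{k\ne i,j}c_{e,k}\,y_{ik}y_{jk}$ for $e=ij$, then $\cA\varphi\equiv\sum_ey_e\varphi_e$.
\item[(b)] Let $g_{ij}$ and $c_{ik}$ be indexed by ordered pairs, and let $\bar g_i=n^{-1}\sum_{j\ne i}g_{ij}+O(n^{-1})$. If $\varphi_{ij}=n^{-1}\sum_{k\ne i,j}(g_{ij}c_{ik}y_{ik}+g_{ji}c_{jk}y_{jk})$, then
\[
\cA\varphi\equiv\frac1n\sum_{i,j,k\ \mathrm{distinct}}(g_{ij}-va\bar g_i)\,c_{ik}\,y_{ij}y_{ik}.
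\]
\end{itemize}
\end{Lemma}

\begin{proof}
We have $\cA\varphi=\sum_ey_e\varphi_e-\sum_e\mu_e\varphi_e$ and $\mu_e=vu_e+\frac12v(1-2p)u_e^2+O(|u_e|^3)$. Since $\varphi_e=O_L(n^{-1/2})$, the cubic remainder contributes $O_L(1)$ to the second sum.

Expand $\sum_eu_e\varphi_e$ and $\sum_eu_e^2\varphi_e$ by \eqref{eq_u}. This gives finitely many sums of the kind considered in \eqref{eq_rule}. When all labels are distinct no dyad is repeated, because each dyad contains a free vertex of its own factor. In (a), every product covers $i,j,k$ and a free vertex of $u_{ij}$. Hence $\sum_e\mu_e\varphi_e\equiv0$.

In (b), we sum $n^{-1}g_{ij}c_{ik}y_{ik}\mu_{ij}$ over ordered triples of distinct vertices. The only product which covers fewer than four labels is $y_{il}y_{ik}$, which comes from the term $ay_{il}$ in $vu_{ij}$. Summing it over $j$ gives
\[
\sum_e\mu_e\varphi_e\equiv\frac{va}n\sum_{i,l,k\ \mathrm{distinct}}\big(\bar g_i+O(n^{-1})\big)c_{ik}\,y_{il}y_{ik}.
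\]
The $O(n^{-1})$ terms are deterministic and can be dropped by \eqref{eq_lip}.
\end{proof}

\begin{Lemma}\label{lem_quad}
Let $c_i$ and $c_{ij}$ be bounded and deterministic, and let $\sum'$ denote the sum over ordered pairs $(i,j)$ with $ij\in S$. Then
\begin{align*}
\frac1{n^2}\sum\nolimits'c_iD_{ij}^2&=\frac{2v}{n^2}\sum_ic_i\binom{d_i}2(1+v\lambda\rho_i)+O_2\big(1+I_\wedge^{1/2}\big),\\
\frac1{n^2}\sum_{e\in S}C_e^2&=\frac{3v^2T}{n^2}+O_2\big(1+I_\triangle^{1/2}\big),\\
\frac1{n^2}\sum\nolimits'c_{ij}D_{ij}D_{ji}&=O_2(1),\qquad\quad\frac1{n^2}\sum\nolimits'c_{ij}D_{ij}C_{ij}=O_2\big(1+I_\triangle^{1/2}\big).
\end{align*}
\end{Lemma}

\begin{proof}
Lemmas \ref{lem_poly}(a) and \ref{lem_mom} give
\begin{align*}
\E D_{ij}^2&=(d_i-1)\,v\,\big(1+v\lambda\rho_i+O(n^{-1/2})\big),&\E[D_{ij}D_{ji}]&=O(1),\\
\E C_e^2&=t_e\big(v^2+O(n^{-1/2})\big),&\E[D_{ij}C_{ij}]&=O(t_{ij}n^{-1/2}).
\end{align*}
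Since $I_\wedge$ and $I_\triangle$ are $O(n)$, the means are as stated. The last three sums have bounded variance by \eqref{eq_rule}, and so does the diagonal part of the first. Its off-diagonal part is $n^{-1}$ times a sum over $V$ wedges with bounded coefficients, to which Lemma \ref{lem_poly}(b) applies.
\end{proof}

\begin{Lemma}\label{lem_clt}
For $\alpha_1,\alpha_2\in\R$ let $F=\alpha_1U_\wedge+\alpha_2U_\triangle$, $\tau=(\alpha_1^2I_\wedge+\alpha_2^2I_\triangle)^{1/2}$ and $r=|\alpha_1|+|\alpha_2|$. Then $(\E F^2)^{1/2}=\tau+O(r)$. If $\tau=1$, then $d_{W_1}(F,Z)\le Cr$.
\end{Lemma}

\begin{proof}
Apply Lemma \ref{lem_solve}(b) with $g_{ij}=\chi_{ij}+v\lambda\rho_i$, $\bar g_i=(1+v\lambda)\rho_i$ and $c_{ik}=\omega_i\chi_{ik}/2$, so that $g_{ij}-va\bar g_i=\chi_{ij}$. Apply Lemma \ref{lem_solve}(a) with weight $1/3$ on the triangles of $S$. We obtain a collection $\varphi$ with $F=\cA\varphi+O_2(r)$. For $e=ij\in S$,
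\begin{align*}
\varphi_e&=\frac{\alpha_1}{2n}\big(\omega_i^{1/2}D_{ij}+\omega_j^{1/2}D_{ji}\big)+\frac{\alpha_2}{3n}C_e,&
\Delta_eF&=\frac{\alpha_1}n\big(\omega_iD_{ij}+\omega_jD_{ji}\big)+\frac{\alpha_2}nC_e,
\end{align*}
while $\Delta_eF=0$ for $e\notin S$. By Lemma \ref{lem_poly}(b), both displayed quantities are $O_L(\zeta_e)$, where
\[
\zeta_e=\frac{|\alpha_1|\sqrt{d_i+d_j-2}+|\alpha_2|\sqrt{t_e}}n,\qquad\sum_{e\in S}\zeta_e^2\le C\tau^2,\qquad\max_e\zeta_e\le\frac{Cr}{\sqrt n}.
\]
Let $\Lambda=\sum_{e\in S}v_e\varphi_e\Delta_eF$. Replacing $v_e$ by $v$ changes $\Lambda$ by $O_L(\tau^2n^{-1/2})$, which is $O_L(r\tau)$ because $\tau\le Cr\sqrt n$. Lemma \ref{lem_quad} then gives
\[
\Lambda=\tau^2+O_2(r\tau+r^2).
\]
By \eqref{eq_stein}, $\E F^2=\E\Lambda+O(r(\E F^2)^{1/2})$, which proves the first claim.

Now let $\tau=1$, and let $f$ satisfy $\|f\|_\infty,\|f'\|_\infty,\|f''\|_\infty\le2$. By \eqref{eq_stein} and Taylor's formula,
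\[
\E[Ff(F)]=\sum_{e\in S}\E[v_e\varphi_e\Delta_ef(F)]+O(r)=\E[f'(F)\Lambda]+O\Big(r+\sum_{e\in S}\zeta_e^3\Big)=\E f'(F)+O(r).
\]
The solutions of the normal Stein equation for $1$-Lipschitz test functions satisfy these three bounds \cite[Lemma 2.4]{CGS}. Hence $d_{W_1}(F,Z)\le Cr$.
\end{proof}

\end{document}
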